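\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vf}{\mathbf{f}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\title{Score Change of Variables Without Determinants}
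\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove Robbins' change of variables formula for score functions with one integration by parts and one uniform limit. The original proof starts from the Jacobian formula for densities, differentiates the determinant, and rearranges a contraction of Hessians into a divergence. Ours needs none of these steps. The logarithmic gradient of a smoothed volume is exactly an average of the divergence term, and the theorem follows as the smoothing shrinks. The conclusion is pointwise, includes the existence of the transformed score, and requires only that the original density be positive and differentiable. As an application, we recover the drift in the reverse-time It\^o lemma in a few lines.
\end{abstract}

\section{Introduction}

The usual way to carry a probability density through a change of coordinates is the Jacobian substitution rule. For a diffeomorphism $\phi$, it relates the density $p$ of $\X$ to the density $q$ of $\Y=\phi(\X)$ by
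\begin{equation}\label{eq:density}
q(\y)=p(\phi^{-1}(\y))\,\bigl|\det \J_{\phi^{-1}}(\y)\bigr|.
\end{equation}

Score matching \cite{hyvarinen} and diffusion models \cite{song} work with the score $\nabla\log p$ in place of the density. Robbins \cite[Theorem~1]{robbins} gave the corresponding rule for scores: a chain rule term plus a divergence of the inverse Jacobian. His proof differentiates the logarithm of \eqref{eq:density} by Jacobi's formula. It then identifies the resulting trace with a divergence, a step that depends on the equality of mixed partial derivatives.

The final formula contains no determinant, and we show that its proof needs none. Consider the preimage under $\phi$ of a small ball centered at $\y$. When the ball moves in the $i$-th coordinate direction, its preimage moves with the velocity field $\vv_i=\J_\phi^{-1}\ve_i$. The relative rate of change of its volume should therefore be the average of $\nabla\cdot\vv_i$ over it. With a bump function in place of the ball, this statement is a single integration by parts.

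This paper offers the following:
\begin{enumerate}
\item \textbf{A Determinant-Free Proof:} We obtain the full theorem without the substitution rule, Jacobi's formula, or the equality of mixed partials.
\item \textbf{A Short Reverse-Time Calculation:} We replace the tensor calculations of \cite[Appendices B.1 and B.4]{robbins} by the product rule.
\end{enumerate}

The simplification lies in how little the proof rests on. The device of integrating by parts along the fields $\vv_i$ comes from Malliavin calculus \cite{malliavin,nualart}. Section~\ref{sec:discussion} gives further credits and compares our argument with the other short routes to the formula.

\section{Main Result}

We first fix the setting, which is that of \cite{robbins}.

\subsection{Assumptions}

\begin{assumption}[Smooth Bijection and Existence of the Score]\label{ass:main}
The sets $U,U_1\subset\R^n$ are open and $\phi:U\to U_1$ is a $C^2$ bijection. The random vector $\X$ takes values in $U$, and its density $p$ is positive and differentiable there. We write $q$ for the density of $\Y=\phi(\X)$.
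\end{assumption}

\subsection{Score Change of Variables}

\begin{theorem}[Score Change of Variables: $\R^n\to\R^n$, Robbins]\label{thm:main}
Under Assumption~\ref{ass:main}, let $\y_0\in U_1$ be any point at which $\J_{\phi^{-1}}$ exists. On a neighborhood of $\y_0$, the density $q$ has a positive differentiable version, and
\begin{equation}\label{eq:main}
\nabla_\y\log q(\y)=\J_{\phi^{-1}}(\y)^\top\nabla_\x\log p(\x)
+\nabla_\x\cdot\bigl(\J_{\phi^{-1}}(\phi(\x))^\top\bigr),
\qquad \x=\phi^{-1}(\y).
\end{equation}
\end{theorem}

\begin{remark}
The statement is to be read as follows.
\begin{itemize}
\item $\J$ stands for a Jacobian matrix and $\ve_i$ for the $i$-th coordinate vector. The $i$-th entry of the divergence of a matrix field is the divergence of its $i$-th row.
\item The condition on $\y_0$ is implicit in \cite{robbins}, since the right side of \eqref{eq:main} requires it. Where it fails, the left side is undefined as well (Appendix~\ref{app:singular}).
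\end{itemize}
\end{remark}

\begin{proof}
Differentiating $\phi(\phi^{-1}(\y))=\y$ at $\y_0$ shows that $\J_\phi$ is invertible at $\phi^{-1}(\y_0)$. By the inverse function theorem, $\phi^{-1}$ is $C^2$ near a closed ball $K$ of some radius $2r$ about $\y_0$. Let $B$ be the concentric open ball of radius $r$. Set
\[
\vv_i(\x)=\J_{\phi^{-1}}(\phi(\x))\,\ve_i,
\qquad
b_i(\phi(\x))=\nabla\cdot\vv_i(\x).
\]
Then $\vv_i$ is $C^1$ near the compact set $\phi^{-1}(K)$, and $\J_\phi\vv_i=\ve_i$. The field $\vb=(b_1,\dots,b_n)$ is continuous on $K$ and is the last term of \eqref{eq:main}.

\medskip\noindent\textbf{Integration by parts.}
For $0<\eps<r$, take a $C^1$ probability density $k_\eps$ on $\R^n$ that is positive at the origin and vanishes outside the ball of radius $\eps$. Define the smoothed volume
\[
m_\eps(\y)=\int_U k_\eps(\y-\phi(\x))\dd\x>0,\qquad \y\in B.
\]
The integrand is supported in $\phi^{-1}(K)$, so we may differentiate under the integral and integrate by parts with no boundary term. Since $\J_\phi\vv_i=\ve_i$,
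\begin{equation}\label{eq:key}
\partial_i m_\eps(\y)
=-\int \vv_i(\x)\cdot\nabla_\x\bigl[k_\eps(\y-\phi(\x))\bigr]\dd\x
=\int b_i(\phi(\x))\,k_\eps(\y-\phi(\x))\dd\x .
\end{equation}
Dividing by $m_\eps(\y)$, we see that \emph{$\nabla\log m_\eps(\y)$ is a weighted average of the values of $\vb$ within distance $\eps$ of $\y$.}

\medskip\noindent\textbf{The limit.}
As $\eps\to0$, it follows that $\nabla\log m_\eps\to\vb$ uniformly on $B$. Integrating along segments, we find that $\log m_\eps-\log m_\eps(\y_0)$ converges uniformly on $B$ to a bounded $C^1$ function $\ell$ with $\nabla\ell=\vb$.

Let $g$ be continuous with compact support in $B$. The function $\z\mapsto\int g(\y)k_\eps(\y-\z)\dd\y$ vanishes outside $K$ and tends uniformly to $g$. By Fubini's theorem,
\[
\int_U g(\phi(\x))\dd\x
=\lim_{\eps\to0}\int_B g\,m_\eps\dd\y
=\lim_{\eps\to0}\;m_\eps(\y_0)\Bigl(\int_B g\,e^{\ell}\dd\y+o(1)\Bigr).
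\]
Any one nonzero $g\ge0$ shows that $m_\eps(\y_0)$ has a limit $c\in(0,\infty)$. Replacing $g$ by $g\cdot(p\circ\phi^{-1})$ now gives $\mathbb{E}[g(\Y)]=c\int_B g\,(p\circ\phi^{-1})\,e^\ell\dd\y$ for every $g$. Hence $q=c\,(p\circ\phi^{-1})\,e^{\ell}$ is a version of the density on $B$. Since $\nabla\ell=\vb$, the chain rule applied to its logarithm gives \eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:shortcut}
A reader willing to use the substitution rule can stop at \eqref{eq:key}. With the $C^1$ function $m=|\det\J_{\phi^{-1}}|$, that identity reads $k_\eps*\nabla m=k_\eps*(m\vb)$. Thus $\nabla\log m=\vb$, and \eqref{eq:density} finishes the proof. This variant is essentially the classical duality argument described in Section~\ref{sec:related}. The averaging property is what makes the substitution rule unnecessary.
\end{remark}

\subsection{Special Cases}

We record two consequences for diffeomorphisms. The first is the case $n=1$, where $\vv_1=1/\phi'$.

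\begin{corollary}[Score Change of Variables: $\R\to\R$]
Under Assumption~\ref{ass:main} with $n=1$ and $\phi'$ nowhere zero,
\[
(\log q)'(\phi(x))=\frac{(\log p)'(x)}{\phi'(x)}-\frac{\phi''(x)}{\phi'(x)^2}.
\]
\end{corollary}

The second concerns the Stein operator $\A_p\vu=\vu\cdot\nabla\log p+\nabla\cdot\vu$. It is a weighted form of the classical identity for the Piola transform \cite[Eq.~(1.6)]{kupferman}.

\begin{corollary}[Score Change of Variables: Vector Fields]\label{cor:fields}
Under Assumption~\ref{ass:main} with $\J_\phi$ everywhere invertible, let $\vu$ be a $C^1$ vector field on $U$ and put $\vw=(\J_\phi\vu)\circ\phi^{-1}$. Then $(\A_q\vw)\circ\phi=\A_p\vu$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} is the case $\vw=\ve_i$, and the product rule extends it to all $\vw$. The calculation is in Appendix~\ref{app:fields}.
\end{proof}

\section{Applications}

\subsection{Reverse-Time It\^o Lemma}

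Let $\mathrm{d}\X=\vf(\X,t)\dd t+\G(\X,t)\dd\mathbf{W}$, where $\G$ is $C^1$ in space and the marginal densities $p_t$ are positive and differentiable. Write $\D=\G\G^\top$. The reverse drift of Anderson \cite{anderson} has components
\begin{equation}\label{eq:anderson}
\bar f_i=f_i-\A_{p_t}(\D\ve_i).
\end{equation}
Let $\phi(\x,t)$ be $C^{2,1}$, with each $\phi(\cdot,t)$ a diffeomorphism, and let $\mathbf{H}_{\phi_i}$ be the spatial Hessian of $\phi_i$. By It\^o's lemma, $\Y=\phi(\X,t)$ has drift and diffusion matrix
\begin{equation}\label{eq:ito}
\tilde f_i=\partial_t\phi_i+\nabla\phi_i\cdot\vf+\tfrac12\Tr(\D\mathbf{H}_{\phi_i}),
\qquad
\tilde\D=\J_\phi\D\J_\phi^\top .
\end{equation}
Here and below, quantities attached to $\Y$ are evaluated at $\y=\phi(\x,t)$. We recover the drift of \cite[Corollary~3]{robbins}.

\begin{corollary}[Transformed Reverse Drift]\label{cor:ito}
If $q_t$ is the density of $\Y$ at time $t$, its reverse drift $\hat f_i=\tilde f_i-\A_{q_t}(\tilde\D\ve_i)$ satisfies
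\[
\hat f_i=\partial_t\phi_i+\nabla\phi_i\cdot\bar\vf-\tfrac12\Tr(\D\mathbf{H}_{\phi_i}).
\]
\end{corollary}

The proof, in Appendix~\ref{app:ito}, applies Corollary~\ref{cor:fields} to the field $\D\nabla\phi_i$.

\section{Examples}

\subsection{The Probability Simplex}

The chess experiment of \cite{robbins} uses the additive logistic map $y_i=e^{x_i}/Z$, where $Z=1+\sum_j e^{x_j}$. Its inverse is $x_j=\log y_j-\log(1-\sum_l y_l)$. With $\mathbf{1}$ the all-ones vector, we have $\vv_i=Ze^{-x_i}\ve_i+Z\mathbf{1}$ and
\[
\nabla\cdot\vv_i=(1-Ze^{-x_i})+(Z-1)=\frac{1}{1-\sum_l y_l}-\frac1{y_i}.
\]
Writing $s_j=\partial_j\log p(\x)$, we read off the score on the simplex:
\[
\partial_i\log q(\y)=\frac{s_i-1}{y_i}+\frac{1+\sum_j s_j}{1-\sum_j y_j}.
\]

\subsection{A Score That Is Not Locally Integrable}\label{sec:rough}

Take $p(x)\propto\exp\bigl(-x^2+x^2\sin(x^{-2})\bigr)$, extended continuously to $0$. This density is positive and differentiable on $\R$, so Theorem~\ref{thm:main} covers it. Near $0$, its score is a bounded function plus $-2x^{-1}\cos(x^{-2})$, which is not Lebesgue integrable. An argument that takes expectations of the score therefore does not apply directly. This is why $m_\eps$ smooths volume, and why $p$ enters only at the end of the proof.

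\section{Discussion}\label{sec:discussion}

The correction term in \eqref{eq:main} is the relative rate at which volume changes along the fields $\vv_i$. Identity \eqref{eq:key} computes this rate without ever evaluating the volume itself.

\subsection{Related Work}\label{sec:related}

The direct route differentiates \eqref{eq:density}. Besides \cite{robbins}, score identities with a log-determinant term appear in De Bortoli et al.\ \cite{debortoli} and Ni \cite[Lemma~3]{ni}. Converting that term into a divergence is a form of the Piola identity, whose proofs are reviewed by Kupferman and Shachar \cite{kupferman}.

The closest earlier argument is the classical duality proof of the transformation rule for divergences, as written for example by Elling \cite[Section~2.3]{elling}. It integrates by parts against a test function, applies the substitution rule, and integrates by parts again. It also yields Theorem~\ref{thm:main} quickly, but it relies on the determinant formula for the existence and smoothness of the transformed volume density. Our proof obtains existence, smoothness and the logarithmic gradient together from \eqref{eq:key}. Table~\ref{tab:compare} lists the ingredients of the three routes.

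\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & Direct \cite{robbins} & Duality \cite{elling} & This paper\\
\midrule
Substitution rule for multiple integrals & yes & yes & no\\
Determinants & yes & yes & no\\
Jacobi's formula & yes & no & no\\
Equality of mixed partials & yes & no & no\\
Localization by bump functions & no & yes & yes\\
Integrations by parts & 0 & 2 & 1\\
\bottomrule
\end{tabular}
\caption{What each proof invokes besides the chain rule and the inverse function theorem.}
\label{tab:compare}
\end{table}

Two ideas in our proof are borrowed. Lifting $\ve_i$ to a field $\vv_i$, integrating by parts, and deducing regularity of the image measure by smoothing is the basic scheme of Malliavin calculus \cite{malliavin,nualart}. Bogachev and Daletskii \cite[Appendix~C]{bogachev} treat integration by parts for general pushforward measures, and Mirafzali et al.\ \cite{mirafzali} apply Malliavin calculus to diffusion scores. That theory works with integrable logarithmic derivatives, which Assumption~\ref{ass:main} does not provide (Section~\ref{sec:rough}). The second idea is that a smoothed score is an average of the unsmoothed one. This is the target score identity of \cite{debortoli}, who trace it to Blachman \cite{blachman}. We use it in the opposite direction, to show that the unsmoothed logarithmic gradient exists. We do not know of an earlier proof of Theorem~\ref{thm:main} that combines these ideas.

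\subsection{Limitations}

\begin{itemize}
\item \textbf{Sense of Simplicity:} The proof has fewer prerequisites than the earlier ones and no matrix calculus. It is not shorter in lines if the substitution rule and Jacobi's formula are counted as free. On that accounting, the direct computation and Remark~\ref{rem:shortcut} are both very brief.
\item \textbf{Scope:} Corollary~\ref{cor:ito} is an identity between coefficients, and we do not re-prove Anderson's time-reversal theorem. We also do not revisit the $\R^n\to\R$ formula or the sliced score matching results of \cite{robbins}.
\end{itemize}

\subsection{Future Directions}

\begin{itemize}
\item \textbf{Rougher Transformations:} Second derivatives of $\phi$ appear in \eqref{eq:key} only through the $n$ functions $\nabla\cdot\vv_i$. It would be useful to know which invertible networks that fail to be $C^2$ still have continuous divergences in the weak sense.
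\end{itemize}

\appendix
\section{Proofs}

The proof of Theorem~\ref{thm:main} uses nothing from this appendix.

\subsection{Proof of Corollary~\ref{cor:fields}: Vector Fields}\label{app:fields}

\begin{proof}
For a $C^1$ scalar function $h$, the product rule gives
\begin{equation}\label{eq:product}
\A_p(h\vu)=h\,\A_p\vu+\vu\cdot\nabla h .
\end{equation}
Theorem~\ref{thm:main} says that $\A_p\vv_i=(\partial_i\log q)\circ\phi$. We also have $\vu=\sum_i(w_i\circ\phi)\vv_i$ and $\vv_i\cdot\nabla(w_i\circ\phi)=(\partial_iw_i)\circ\phi$. Therefore
\[
\A_p\vu=\sum_i\bigl(w_i\,\partial_i\log q+\partial_iw_i\bigr)\circ\phi=(\A_q\vw)\circ\phi. \qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ito}: Transformed Reverse Drift}\label{app:ito}

\begin{proof}
We have $\tilde\D\ve_i=\J_\phi(\D\nabla\phi_i)$ and $\D\nabla\phi_i=\sum_j(\partial_j\phi_i)\,\D\ve_j$. Corollary~\ref{cor:fields}, followed by \eqref{eq:product} and \eqref{eq:anderson}, gives
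\[
\A_{q_t}(\tilde\D\ve_i)=\A_{p_t}(\D\nabla\phi_i)
=\nabla\phi_i\cdot(\vf-\bar\vf)+\Tr(\D\mathbf{H}_{\phi_i}).
\]
Subtracting this from $\tilde f_i$ in \eqref{eq:ito} proves the claim.
\end{proof}

\subsection{Additional Result: Singular Points}\label{app:singular}

If $\J_{\phi^{-1}}$ does not exist at $\y_0=\phi(\x_0)$, then no version of $q$ is bounded near $\y_0$. In particular, $\log q$ is not differentiable there.

\begin{proof}
By the inverse function theorem, $\J_\phi(\x_0)$ is singular. The image of the ball of radius $\rho$ about $\x_0$ thus lies within $O(\rho)$ of $\y_0$ and within $o(\rho)$ of a hyperplane, so its volume is $o(\rho^n)$. Since $p$ is continuous and positive at $\x_0$, the probability that $\Y$ lies in this image is at least a positive constant times $\rho^n$ for small $\rho$. A density bounded near $\y_0$ would make that probability $o(\rho^n)$, a contradiction.
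\end{proof}

\end{document}
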